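# Approximating the Dark Shadows of a Polyhedron: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $\mathbf{Ax}\le\mathbf b$ of $m$ inequalities with integer coefficients in $d$ unknowns. Say that it *passes* if eliminating the unknowns in the given order by the dark shadow formula of W. Pugh, without normalization between the steps, leaves only true statements. We ask how closely this outcome can be predicted without building the shadows. The outcome is governed by one real number, the *depth*, which is the threshold on $p$ below which $p\mathbf{Ax}\le\mathbf b$ passes. We approximate the depth within a factor of $2$ in randomized quasi-polynomial time, and we prove that every constant factor below $2$ is NP-hard. Whenever $2\mathbf{Ax}\le\mathbf b$ passes, our algorithm also finds an integer solution of $\mathbf{Ax}\le\mathbf b$. In deterministic polynomial time, we obtain the factor $O(\sqrt{\log m\log d})$.

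## 1 Introduction

The Omega Test of W. Pugh [14] eliminates an integer variable by splitting the projection of a polyhedron into two parts. Every integer point of the *dark shadow* extends to a solution, while the *grey shadow* requires a case discussion. In [9], R.-J. Jing and M. Moreno Maza develop this test into a decomposition of all the integer points. The first branch of their recursion takes one dark shadow after another.

This branch is already expensive, since each step may roughly square the number of inequalities. The single exponential estimates of [10] require additional hypotheses on the input. Some implementations, such as the `omega` tactic of Lean, omit dark shadows altogether, see [5]. This suggests a question. *Can one tell whether the successive dark shadows will succeed, and obtain an integer point when they would, without computing them?*

We measure accuracy by dilation. As an example, consider the system $\Sigma$ and the open polyhedron $\Sigma^+$ below, which have the same integer points:

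$$
\Sigma:\begin{cases}3x_1-5x_2\le 0\\-2x_1+3x_2\le 0\\x_2\le 2\end{cases}
\qquad
\Sigma^+:\begin{cases}3x_1-5x_2<1\\-2x_1+3x_2<1\\x_2<3.\end{cases}
$$

The dark shadow of $\Sigma$ is $2\le x_2\le2$, which leads to the solution $(3,2)$. The fiber of $\Sigma^+$ above $x_2$ has length $(x_2+5)/6$. Thus the fibers longer than $\ell$ lie above the interval $(6\ell-5,3)$, and this interval is itself longer than $\ell$ exactly when $\ell<8/7$. We call $8/7$ the *depth* of $\Sigma$. In general, the dark shadows succeed if and only if the depth exceeds $1$.

Here, success is witnessed by the triangular map

$$
X(\xi_1,\xi_2)=\left(\tfrac12\xi_1+\tfrac{19}{24}\xi_2+\tfrac{37}{12},\ \tfrac12\xi_2+2\right),
$$

which sends $[-1,1]^2$ into $\Sigma^+$. In dimension $d$, such a witness is a polynomial map that may have exponentially many terms. We show that, after a slight contraction, its terms of logarithmic degree still send most of the cube into $\Sigma^+$. Conversely, a map that sends more than half of the cube into $\Sigma^+$ certifies half as much depth as a true witness. Our contributions are the following.

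1. We approximate the depth within a factor of $2$ in randomized time $d^{O(\log md)}$, times a polynomial in the bit size of the coefficients. If the depth exceeds $2$, we also find an integer point (Theorem 1).
2. We approximate it within $O(\sqrt{\log m\log d})$ by one linear program of polynomial size (Theorem 2).
3. We prove that approximating it within any constant less than $2$ is NP-hard (Theorem 3). Hence $2$ is the best constant for randomized quasi-polynomial time, unless all of NP has algorithms of that kind.

These results concern the dark shadow formula itself. Remark 1 explains how normalization changes the picture.

To our knowledge, approximation of iterated dark shadows has not been studied before. The closest efficient tests inscribe a tile of the lattice in the polyhedron: a cube, as in the work of M. Bromberger and C. Weidenbach [6], or a sheared cube, as in the nearest plane rounding of L. Babai [3]. Even the best sheared cube can underestimate the depth by a factor $\Omega(\sqrt{d/\log d})$, see Example 1.

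Two earlier results are related to our use of half of the cube. W. Banaszczyk and S. Szarek [4] prove, by induction on slices, that a convex body of Gaussian measure at least $1/2$ meets every translate of a lattice generated by short vectors. V. Guruswami, D. Micciancio and O. Regev [7] use a pairing of points to place the factor $2$ approximation of the covering radius in the class AM. Neither result bounds a dark shadow from both sides. Other borrowed techniques are credited where they are used.

## 2 Dark Shadows of Convex Sets

**Notation 1** *Let $\Sigma$ be a system $\mathbf{Ax}\le\mathbf b$ with integer coefficients, bounded in absolute value by $L$, and with rows $\mathbf a_j^T\mathbf x\le b_j$ for $1\le j\le m$. We write $p\Sigma$ for the system $p\mathbf{Ax}\le\mathbf b$, and we define*
$$f_j(\mathbf x)=b_j+1-\mathbf a_j^T\mathbf x,\qquad \Sigma^+=\{\mathbf x\in\mathbb R^d\mid f_j(\mathbf x)>0\text{ for all }j\}.$$

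The system $\mathsf{Dark}(\Sigma)$, in the unknowns $x_2,\dots,x_d$, is formed as in [14, 9]. It contains the rows of $\Sigma$ that do not involve $x_1$. For each upper bound $cx_1\le\gamma$ and each lower bound $-ax_1\le-\alpha$, where $a,c>0$ and $\alpha,\gamma$ are affine in $x_2,\dots,x_d$, it also contains

$$c\alpha-a\gamma\le-(a-1)(c-1).\tag{1}$$

We say that $\Sigma$ *passes* if all the numerical inequalities of $\mathsf{Dark}^d(\Sigma)$ are true.

For an open convex set $C\subseteq\mathbb R^d$ and $t\ge0$, let $D_tC$ be the set of $\mathbf y\in\mathbb R^{d-1}$ whose fiber $\{z\mid(z,\mathbf y)\in C\}$ has length greater than $t$. This is the projection of $C\cap(C-t\mathbf e_1)$, so it is open and convex. It increases with $C$ and decreases with $t$. We regard $\mathbb R^0$ as a point.

**Definition 1.** *The* depth *of $C$ is $\theta(C)=\sup\{\ell\ge0\mid D_\ell^{\,d}C\ne\varnothing\}\in[0,\infty]$, with $\theta(\varnothing)=0$. We put $\theta(\Sigma)=\theta(\Sigma^+)$.*

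Clearly $\theta(\lambda C)=\lambda\theta(C)$ holds for $\lambda>0$.

**Definition 2.** *A* rule of step $\ell\ge0$ *is a map $X:\mathbb R^d\to\mathbb R^d$ of the form*
$$X_i(\xi)=\tfrac\ell2\,\xi_i+\varphi_i(\xi_{i+1},\dots,\xi_d),\qquad1\le i\le d,$$
*where each $\varphi_i$ is a multilinear polynomial, that is, of degree at most one in each variable. Its* yield *$\operatorname{yld}(X,C)$ is the probability that $X(\xi)\in C$, for $\xi$ uniform in $Q=[-1,1]^d$.*

The values of a rule at the vertices of $Q$ form a binary tree, similar to the shattered trees of online learning [15].

**Lemma 1.** *For $C$ open and convex and $\ell\ge0$, the following are equivalent:*

*(i) $\theta(C)>\ell$;*

*(ii) $D_\ell^{\,d}C\neq\varnothing$;*

*(iii) some rule of step $\ell$ maps $\{\pm1\}^d$ into $C$.*

*A rule as in (iii) maps all of $Q$ into $C$.*

*Proof.* Write a rule as $X=(\frac\ell2\xi_1+\varphi_1(\xi'),X'(\xi'))$, where $X'$ is a rule in dimension $d-1$. Every function on $\{\pm1\}^{d-1}$ has a multilinear interpolant. Hence, given $X'$, a polynomial $\varphi_1$ satisfying (iii) exists if and only if $X'$ maps $\{\pm1\}^{d-1}$ into $D_\ell C$. By induction, (ii) and (iii) are equivalent.

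Monotonicity shows that (i) implies (ii). Since $C$ is open, the step in (iii) can be increased slightly, so (iii) implies (i). Finally, a multilinear map sends $Q$ into the convex hull of the images of the vertices. □

**Proposition 1.** *We have $\mathsf{Dark}(\Sigma)^+=D_1\Sigma^+$. For a positive integer $p$, the system $p\Sigma$ passes if and only if $\theta(\Sigma)>p$.*

*Proof.* A fiber of $\Sigma^+$ has length greater than $1$ exactly when the strict inequalities not involving $x_1$ hold and every pair of bounds satisfies
$$\frac{\gamma+1}{c}-\frac{\alpha-1}{a}>1.$$
This rewrites as $c\alpha-a\gamma<-(a-1)(c-1)+1$, which proves the first claim. For an integer $\beta$, the conditions $0\le\beta$ and $0<\beta+1$ agree. Thus $\Sigma$ passes if and only if $D_1^d\Sigma^+\ne\varnothing$. The second claim follows from Lemma 1 and $(p\Sigma)^+=\frac1p\Sigma^+$. □

*Remark 1.* Implementations delete redundant rows. They also divide a row by the GCD of its left-hand side and round its constant down. Both operations can only enlarge $\Sigma^+$, so a system that passes still succeeds when they are applied between the steps. The converse fails for $\{2x\le0,\,-2x\le0\}$. We do not claim to predict successes that are due to normalization.

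## 3 Rules with Yield Above One Half

### 3.1 From Yield to Depth

**Lemma 2.** *Let $X$ be a rule of step $\ell>0$ and let $C$ be open and convex. If $\operatorname{yld}(X,C)>1/2$, then $\theta(C)>\ell/2$.*

*Proof.* We prove by induction on $d$ that, for open convex sets $C_1,C_2$,
$$\operatorname{yld}(X,C_1)+\operatorname{yld}(X,C_2)>1\quad\Longrightarrow\quad D_{\ell/2}^{\,d}\left(\tfrac12C_1+\tfrac12C_2\right)\ne\varnothing .$$
The lemma is the case $C_1=C_2=C$. For $d=0$, the hypothesis says that both sets are nonempty.

Let $d>0$, and let $X'$ be as in the proof of Lemma 1. Given $\xi'$, the coordinate $X_1$ is uniform in an interval of length $\ell$. If the fiber of $C_i$ above $X'(\xi')$ has length $w$, then the conditional probability of $X(\xi)\in C_i$ is at most $\min(w,\ell)/\ell$. Integrating gives
$$\operatorname{yld}(X,C_i)\le\frac1\ell\int_0^\ell\operatorname{yld}(X',D_tC_i)\,dt .$$
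Replace $t$ by $\ell-t$ in the integral for $C_2$, and add the two inequalities. We obtain some $t\in[0,\ell]$ with
$$\operatorname{yld}(X',D_tC_1)+\operatorname{yld}(X',D_{\ell-t}C_2)>1.$$
The average of an interval longer than $t$ and an interval longer than $\ell-t$ is longer than $\ell/2$. Therefore
$$\tfrac12D_tC_1+\tfrac12D_{\ell-t}C_2\subseteq D_{\ell/2}\left(\tfrac12C_1+\tfrac12C_2\right).$$
The induction hypothesis, applied to $X'$, $D_tC_1$ and $D_{\ell-t}C_2$, completes the proof. □

We shall use Hoeffding's inequality in the following form. If $\xi$ has independent centered coordinates in $[-1,1]$, then $\Pr[\mathbf v^T\xi\ge u\|\mathbf v\|_2]\le e^{-u^2/2}$ for $\mathbf v\ne\mathbf0$ and $u\ge0$.

*Example 1.* Let $H$ be a Hadamard matrix of order $d$. Let $B=\lceil3\sqrt{d\ln 8d}\,\rceil$ and $C=\{\mathbf x\mid\|H\mathbf x\|_\infty<B\}$. The rule $X(\xi)=2\xi$ has step $4$ and yield at least $1-2de^{-B^2/(8d)}\ge3/4$. Thus $\theta(C)>2$.

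Now suppose that an affine rule $\mathbf z+U\xi$ of step $\ell$ maps all of $Q$ into $C$. Then each row of $HU$ has $1$-norm less than $B$. Each column $\mathbf u$ of $U$ satisfies $d\mathbf u=H^TH\mathbf u$, whence $\|H\mathbf u\|_1\ge d\|\mathbf u\|_\infty\ge d\ell/2$. Comparing row and column sums gives $\ell<2B/d=O(\sqrt{(\log d)/d})$.

### 3.2 The PairRound Procedure

**Notation 2** *For a power of two $N\ge2$, let $G_N$ be the set of the $N$ odd multiples of $1/N$ in $(-1,1)$. A uniform element of $G_N$ has mean $0$ and variance less than $1/3$.*

**Lemma 3.** *Let $S\subseteq Q$ be defined by a finite conjunction of multilinear inequalities, strict or not. The probabilities of $S$ under the uniform distributions on $Q$ and on $G_N^d$ differ by at most $d/N$.*

*Proof.* Every axis-parallel line meets $S$ in an interval, and for an interval the two one-dimensional probabilities differ by at most $1/N$. Change the distribution of one coordinate at a time. □

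The procedure PairRound takes $\Sigma$ and a rational rule $X$ of step $\ell>2$, given by its monomials. It assumes $\Sigma^+\neq\varnothing$.

- **(R1)** Find a rational $\mathbf z\in\Sigma^+$ by linear programming. Put $\delta=(1-2/\ell)\min_jf_j(\mathbf z)$. Let $N$ be the least power of two with $N\ge\max(100d,\,dL/\delta)$.
- **(R2)** Form the rule $W=(2/\ell)X+(1-2/\ell)\mathbf z$, of step $2$, and write $W_i=\xi_i+\psi_i(\xi_{i+1},\dots,\xi_d)$. Define $Y$ on $G_N^d$ by the same formula, with the value of each $\psi_i$ rounded to a nearest multiple of $2/N$, ties being rounded up.
- **(R3)** Draw $\xi$ uniformly in $G_N^d$. Determine $\xi^*_d,\dots,\xi^*_1\in G_N$, in this order, such that $Y(\xi^*)\equiv-Y(\xi)\pmod{2\mathbb Z^d}$.
- **(R4)** Return the integer point $\mathbf x=\frac12(Y(\xi)+Y(\xi^*))$ if it solves $\Sigma$.

**Proposition 2.** *PairRound runs in time polynomial in the size of its input. If $\operatorname{yld}(X,\Sigma^+)\ge0.53$, it returns a solution with probability at least $1/25$.*

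*Proof.* The coordinates of $Y$ are odd multiples of $1/N$, and $G_N$ contains exactly one representative of each such number modulo $2$. Hence (R3) has a unique solution, and $\xi\mapsto\xi^*$ is an involution of $G_N^d$. In particular, $\xi^*$ is uniform.

By Lemma 3, each of $X(\xi)$ and $X(\xi^*)$ lies in $\Sigma^+$ with probability at least $0.52$. So both do with probability at least $0.04$. In that case every $f_j$ exceeds $\delta$ at $W(\xi)$ and at $W(\xi^*)$. Since $\|Y-W\|_\infty\le1/N$, we get $f_j(\mathbf x)>\delta-dL/N\ge0$. As $\mathbf x$ is integral, it solves $\Sigma$.

Polynomials are evaluated only at points of $G_N^d$, and $\log N$ is polynomial in the input size. This gives the running time. □

## 4 Approximating the Depth

We assume $d\ge2$, $m\ge2$ and $\mathbf a_j\ne\mathbf0$ for all $j$. A zero row can either be dropped or forces the depth to be $0$. We write $\theta=\theta(\Sigma)$. The polyhedron need not be bounded.

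**Lemma 4.** *Let $X$ be a rule mapping $Q$ into $\Sigma^+$. Let $g_j=f_j\circ X$, and let $M_j$ be the maximum of $g_j$ on $Q$. For every nonempty set $J$ of rows, there is a point $\mathbf z_J$ with $f_j(\mathbf z_J)\ge M_j/|J|$ for all $j\in J$.*

*Proof.* For each $j\in J$, choose a point of $X(Q)$ maximizing $f_j$. Take the average of these points, and use the positivity of every $f_j$ on $X(Q)$. □

### 4.1 The DarkEstimate Procedure

The procedure optimizes over rules of low degree, tested on a random sample. Polynomial decision rules with sampled constraints are used in robust optimization [18]. Our way of tolerating a few violations is the conditional value-at-risk relaxation, see [12].

**Notation 3** *Let $\kappa=1+\frac1{3d}$ and $\eta=\frac1{3d+1}$, so that $\kappa(1-\eta)=1$. Let $r$ be the least integer with $3^{r/2}\ge160m^3/\eta$. Let $n\le(d+1)^r$ be the number of multilinear monomials of degree at most $r$. Let $N_0$ be the least power of two with $N_0\ge8d$. Let $T=c_0n^2m^3$, where $c_0$ is a sufficiently large absolute integer constant.*

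---

**Algorithm 1** DarkEstimate($\Sigma$)

1. If $\Sigma^+$ is empty, return $s=0$.
2. Draw $\xi^1,\dots,\xi^T$ independently and uniformly in $G_{N_0}^d$.
3. Consider the linear program whose unknowns are the step $\ell\ge0$ and the other coefficients of a rule $X$ of degree at most $r$, together with $\mu_j\ge0$ and $e_{jk}\ge0$. Its constraints are
$$f_j(X(\xi^k))+e_{jk}\ge\mu_j,\qquad\frac1T\sum_{k=1}^Te_{jk}\le\frac{\mu_j}{16m},\tag{2}$$
for $1\le j\le m$ and $1\le k\le T$. Compute the supremum $\ell^*$ of $\ell$, and put $s=\kappa\ell^*$.
4. If $s>2$, take a feasible $X$ with $\kappa\ell>2$, and call PairRound $60$ times on the rule $\xi\mapsto X(\kappa\xi)$.
5. Return $s$, together with any integer solution found.

---

A constant rule with value in $\Sigma^+$ shows that the program is feasible.

### 4.2 Correctness and Running Time

The next proof truncates a Fourier expansion, in the manner of [11].

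**Lemma 5.** *With probability at least $9/10$, we have $s\ge\theta$.*

*Proof.* Fix $0\le\ell<\theta$. By Lemma 1, some rule $X$ of step $\ell$ maps $Q$ into $\Sigma^+$. Take $g_j$, $M_j$ and $\mathbf z=\mathbf z_{\{1,\dots,m\}}$ from Lemma 4. Let $X^{\le r}$ consist of the terms of $X$ of degree at most $r$. Then
$$Z=(1-\eta)X^{\le r}+\eta\,\mathbf z$$
is a rule of degree at most $r$ and of step $\ell/\kappa$.

Write $g_j=\sum_Sc_{j,S}\prod_{i\in S}\xi_i$, and let $\bar g_j$ be the sum of the terms with $|S|>r$. Put $\mu_j=\eta M_j/m>0$. Since $g_j$ is positive on $Q$, we have on $Q$
$$f_j\circ Z=(1-\eta)(g_j-\bar g_j)+\eta f_j(\mathbf z)\ge\mu_j-|\bar g_j|.$$
Thus $Z$, $\mu_j$ and $e_{jk}=|\bar g_j(\xi^k)|$ satisfy the first group of constraints in (2).

The monomials are orthonormal on $\{\pm1\}^d$, so $\sum_Sc_{j,S}^2\le M_j^2$. On $G_{N_0}^d$ they remain orthogonal, and the monomial indexed by $S$ has mean square at most $3^{-|S|}$. Consequently,
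$$\mathbb E\,e_{jk}\le\left(\mathbb E\,e_{jk}^2\right)^{1/2}\le3^{-r/2}M_j\le\frac{\mu_j}{160m^2}.$$
By Markov's inequality, each of the $m$ constraints in the second group fails with probability at most $1/(10m)$. Hence $\Pr[s\ge\ell]\ge9/10$. These events decrease as $\ell$ increases to $\theta$. The claim follows by passing to the limit, also when $\theta=\infty$. □

**Lemma 6.** *With probability at least $9/10$, every rule of positive step that is feasible for (2) has yield at least $3/4$ in $\Sigma^+$.*

*Proof.* We use the theorem of V. Vapnik and A. Chervonenkis [17]. Consider a family of sets of VC dimension at most $n$ in a finite probability space, and let $0<\delta<1$. Take at least $c\,n\delta^{-2}\log(2n/\delta)$ independent samples, where $c$ is an absolute constant. Then, with probability at least $9/10$, the frequency of every set is within $\delta$ of its probability.

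The sets $\{g<0\}$, for $g$ in a vector space of functions of dimension at most $n$, form a family of VC dimension at most $n$. We take the multilinear polynomials of degree at most $r$, and $\delta=1/(16m)$. Our choice of $T$ suffices. Assume that the conclusion of the theorem holds.

Let $X$ be feasible, and fix $j$. A sample with $f_j(X(\xi^k))<0$ has $e_{jk}>\mu_j$. By (2), such samples have frequency at most $1/(16m)$; if $\mu_j=0$, there are none. So $f_j\circ X<0$ has probability at most $1/(8m)$ on $G_{N_0}^d$. Summing over $j$ and applying Lemma 3, we see that all the $f_j\circ X$ are nonnegative on at least $7/8-d/N_0\ge3/4$ of $Q$.

It remains to discard their zero sets. If $i$ is the first index with $a_{ji}\ne0$, then the coefficient of $\xi_i$ in $f_j\circ X$ is $-a_{ji}\ell/2\ne0$. Hence each zero set has measure zero. □

**Theorem 1.** *Algorithm 1 uses $d^{O(\log md)}(\log2L)^{O(1)}$ bit operations. With probability at least $2/3$, both of the following hold:*

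*(i) its output satisfies $s/2\le\theta(\Sigma)\le s$;*

*(ii) if $s>2$, it returns an integer solution of $\Sigma$.*

*In particular, with this probability, it returns $s\le2$ if $\Sigma$ does not pass, and it returns $s>2$ and an integer solution if $2\Sigma$ passes.*

*Proof.* The case $\Sigma^+=\varnothing$ is clear. Otherwise, the conclusions of Lemmas 5 and 6 hold together with probability at least $8/10$. Assume that they do.

Let $X$ be feasible, of step $\ell>0$. The rule $\xi\mapsto X(\kappa\xi)$ has step $\kappa\ell$. Since $Q$ occupies a fraction $\kappa^{-d}$ of $\kappa Q$, its yield is at least
$$\tfrac34\kappa^{-d}\ge\tfrac34e^{-1/3}>0.53 .$$
Lemma 2 gives $\theta>\kappa\ell/2$. Taking the supremum gives $\theta\ge s/2$, and (i) follows.

By Proposition 2, all the calls of Step 4 fail with probability at most $(24/25)^{60}<1/10$. This proves (ii). The last assertion follows from Proposition 1.

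Finally, $r=O(\log md)$. The linear program has $d^{O(r)}$ unknowns and constraints, with entries of bit size $O(\log2L+r\log d)$. Solving it and running PairRound take time polynomial in these quantities. □

### 4.3 A Polynomial Time Variant

We now use only affine rules $\mathbf z+U\xi$, where $U$ is upper triangular with diagonal entries $\ell/2$.

Let $\Omega$ be a $4$-wise independent multiset in $\{\pm1\}^d$. One of size $O(d^2)$ can be built in polynomial time [1]. Let $\nu(\mathbf v)$ be the mean of $|\mathbf v^T\omega|$ over $\Omega$. The second moment of $\mathbf v^T\omega$ is $\|\mathbf v\|_2^2$ and its fourth moment is at most $3\|\mathbf v\|_2^4$. Hölder's inequality therefore gives
$$\|\mathbf v\|_2/\sqrt3\le\nu(\mathbf v)\le\|\mathbf v\|_2 .$$
For $\Sigma^+\neq\varnothing$, let $\lambda$ be the supremum of the steps of the affine rules satisfying

$$\nu(U^T\mathbf a_j)\le f_j(\mathbf z),\qquad1\le j\le m.\tag{3}$$

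With one auxiliary unknown for each absolute value, this is a linear program of polynomial size. Define
$$h=\tfrac{d(d+1)}2+1,\quad\sigma=\left\lceil\sqrt{2\log_2h}\,\right\rceil,\quad\tau=\left\lceil\sqrt{6\log_24m}\,\right\rceil,\quad\rho=2\tau(\sigma+1).$$

**Theorem 2.** *In deterministic polynomial time, one can compute $s$ with $s/\rho\le\theta(\Sigma)\le s$, where $\rho=O(\sqrt{\log m\log d})$. If $\theta(\Sigma)>\rho$, an integer solution of $\Sigma$ can be found in expected polynomial time.*

*Proof.* Return $0$ if $\Sigma^+$ is empty, and $s=(\sigma+1)\lambda$ otherwise.

Suppose that (3) holds with step $\ell>0$. Then $0<\|U^T\mathbf a_j\|_2\le\sqrt3f_j(\mathbf z)$. By Hoeffding's inequality, the rule $\mathbf z+U\xi/\tau$ violates each inequality of $\Sigma^+$ with probability at most $e^{-\tau^2/6}\le1/(4m)$. This rule has step $\ell/\tau$ and yield at least $3/4$. Lemma 2 gives $\theta\ge\lambda/(2\tau)=s/\rho$.

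Conversely, let $0\le\ell<\theta$. We show that (3) has a solution of step $\ell/(\sigma+1)$. The affine rules of that step form an affine space of dimension $h-1$, in which each constraint defines a convex set. By Helly's theorem, it suffices to satisfy any nonempty set $J$ of at most $h$ constraints.

Take a rule $X$ of step $\ell$ mapping $Q$ into $\Sigma^+$, and let $\mathbf z_0+U\xi$ be its affine part. Use the notation of Lemma 4, and put $\mathbf v_j=-U^T\mathbf a_j$. For $\omega$ uniform in $\{\pm1\}^d$, we have $\mathbb E\,g_j(\omega)=f_j(\mathbf z_0)$ and $\mathbb E[g_j(\omega)\,\omega]=\mathbf v_j$.

We argue as for the level-one inequality, see [13]. For $j\in J$ with $\mathbf v_j\ne\mathbf0$, let $\zeta=\mathbf v_j^T\omega/\|\mathbf v_j\|_2$. Since $0<g_j\le M_j$,
$$\|\mathbf v_j\|_2=\mathbb E[g_j\zeta]\le\sigma f_j(\mathbf z_0)+M_j\int_\sigma^\infty\Pr[\zeta>u]\,du.$$
The integral is at most $e^{-\sigma^2/2}/\sigma\le1/h$. Hence
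$$\|\mathbf v_j\|_2\le\sigma f_j(\mathbf z_0)+f_j(\mathbf z_J),$$
which also holds when $\mathbf v_j=\mathbf0$. The rule $(\sigma\mathbf z_0+\mathbf z_J+U\xi)/(\sigma+1)$ thus satisfies (3) for all $j\in J$. This proves $\theta\le s$.

If $\theta>\rho$, then $\lambda>2\tau$. The first part of the proof provides a rational rule of step greater than $2$ and yield at least $3/4$. We repeat PairRound until it succeeds. □

## 5 Optimality of the Factor Two

A *Label Cover* instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, label sets $\Lambda$ and $\Lambda'$ for its two sides, and a map $\pi_e:\Lambda\to\Lambda'$ for each edge. A labeling $(\alpha_u),(\beta_v)$ *satisfies* $e=(u,v)$ if $\pi_e(\alpha_u)=\beta_v$.

We use the following consequence of the PCP and parallel repetition theorems [2, 16]. For every fixed $\varepsilon>0$, a 3-CNF formula can be transformed in polynomial time into an instance with two properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\varepsilon^2$ of the edges.

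**Notation 4** *Fix such an instance, with $\varepsilon$ rational. Let $k$ be the least power of two with $k\ge|\Lambda'|$. Assign to the labels $\beta\in\Lambda'$ distinct rows $\mathbf h_\beta$ of a Hadamard matrix of order $k$. For each $v\in\mathcal V$, take a block $\mathbf x_v$ of $k$ unknowns, and define*
$$\hat x_v(\beta)=\frac{\mathbf h_\beta^T\mathbf x_v}{k},\qquad F_{u,\alpha}(\mathbf x)=\frac1{|\mathcal E|}\sum_{e=(u,v)}\hat x_v(\pi_e(\alpha)),\qquad F=\sum_{u\in\mathcal U}\max_{\alpha\in\Lambda}F_{u,\alpha}.$$
*Let $R=2|\mathcal U|/\varepsilon$. With one more unknown $y_u$ for each $u\in\mathcal U$, let $C$ be the bounded open polyhedron given by*
$$\|\mathbf x\|_\infty<1,\qquad y_u>RF_{u,\alpha}(\mathbf x)\ \text{ for all }u,\alpha,\qquad\sum_uy_u<2\varepsilon R .$$
*The unknowns $y_u$ are eliminated first.*

**Lemma 7.** *If the formula is unsatisfiable, then $\theta(C)\ge2$.*

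*Proof.* We first bound $F$ by decoding labels from squared Fourier coefficients, as in [8]. Let $\|\mathbf x\|_\infty\le1$, and let $\alpha_u$ attain the maxima in $F(\mathbf x)$. Orthogonality gives $\sum_\beta\hat x_v(\beta)^2\le1$. So we can label each $v$ at random, giving every $\beta$ a probability of at least $\hat x_v(\beta)^2$. Considering the expected fraction of satisfied edges, and using the Cauchy–Schwarz inequality, we obtain
$$\varepsilon^2\ge\frac1{|\mathcal E|}\sum_{e=(u,v)}\hat x_v(\pi_e(\alpha_u))^2\ge F(\mathbf x)^2 .$$
Thus $F\le\varepsilon$ on the cube.

Let $0\le\ell<2$. At a sign vector $\omega$, whose $\mathbf x$-part we denote by $\omega_{\mathbf x}$, set
$$\mathbf x=\tfrac\ell2\,\omega_{\mathbf x},\qquad y_u=\tfrac\ell2\,\omega_u+1+R\max_\alpha F_{u,\alpha}(\mathbf x).$$
By multilinear interpolation, these are the values of a rule of step $\ell$. They satisfy the first two groups of inequalities of $C$. They also satisfy the last one, because $\sum_uy_u<2|\mathcal U|+\varepsilon R=2\varepsilon R$. Lemma 1 concludes. □

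**Lemma 8.** *If the formula is satisfiable, then $\theta(C)\le1+2\varepsilon$, for every ordering of the unknowns.*

*Proof.* Take a labeling that satisfies all the edges. Define the vector $\mathbf w$ by its blocks
$$\mathbf w_v=\frac{\deg v}{k|\mathcal E|}\,\mathbf h_{\beta_v}.$$
Then $\|\mathbf w\|_1=1$. At every point of $C$ we have $\mathbf w^T\mathbf x=\sum_uF_{u,\alpha_u}(\mathbf x)<2\varepsilon$.

Fix any ordering, and let $X$ be a rule of step $\ell$ mapping all sign vectors into $C$. Choose a sign vector $\omega$ with $\omega_iw_i=|w_i|$ for every coordinate $i$ of $\mathbf x$. Reversing the sign $\omega_i$ changes $X_i(\omega)$ into $X_i(\omega)-\ell\omega_i$, and this number still lies in $(-1,1)$. Therefore $\omega_iX_i(\omega)>\ell-1$, and
$$2\varepsilon>\sum_i|w_i|\,\omega_iX_i(\omega)>\ell-1 .$$
The claim follows from Lemma 1. □

**Theorem 3.** *Fix integers $p,q$ with $0<q<p<2q$. Given a 3-CNF formula, one can build in polynomial time a system $\Sigma$, with $\Sigma^+$ bounded, such that:*

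*(i) if the formula is unsatisfiable, then $p\Sigma$ passes;*

*(ii) if the formula is satisfiable, then $q\Sigma$ does not pass, for any ordering of the unknowns.*

*Consequently, for every constant $1\le c<2$, it is NP-hard to compute $s$ with $s/c\le\theta(\Sigma)\le s$.*

*Proof.* Choose a rational $\varepsilon>0$ with $p(1+2\varepsilon)<2q$. Dilate $C$ by the factor $q/(1+2\varepsilon)$. Clearing denominators and subtracting $1$ from each right-hand side presents the result as $\Sigma^+$, for an integer system $\Sigma$ of polynomial size.

In case (i), Lemma 7 gives $\theta(\Sigma)>p$. In case (ii), Lemma 8 gives $\theta(\Sigma)\le q$. Proposition 1 yields both assertions.

Given $c<2$, choose $p,q$ as above with $c\le p/q$. Then $s>p$ holds in case (i), while $s\le cq\le p$ holds in case (ii). So the value of $s$ decides satisfiability. □

We do not know whether some constant factor can be achieved in polynomial time.

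## Bibliography

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[3] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

[4] W. Banaszczyk and S. J. Szarek. Lattice coverings and Gaussian measures of $n$-dimensional convex bodies. *Discrete Comput. Geom.*, 17, 1997.

[5] A. Brănici-Faraon, Ş. Ciobâcă, and D.-E. Gratie. Formalizing the Omega Test in Dafny. arXiv:2609.34882, 2026.

[6] M. Bromberger and C. Weidenbach. Fast cube tests for LIA constraint solving. In *Proceedings of IJCAR*, 2016.

[7] V. Guruswami, D. Micciancio, and O. Regev. The complexity of the covering radius problem. *Comput. Complexity*, 14, 2005.

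[8] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[9] R.-J. Jing and M. Moreno Maza. Computing the integer points of a polyhedron, I: Algorithm. In *Proceedings of CASC*, 2017.

[10] R.-J. Jing and M. Moreno Maza. Computing the integer points of a polyhedron, II: Complexity estimates. In *Proceedings of CASC*, 2017.

[11] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40, 1993.

[12] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17, 2006.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] W. Pugh. The Omega test: a fast and practical integer programming algorithm for dependence analysis. In *Proceedings of Supercomputing*, 1991.

[15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 2015.

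[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[17] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

[18] P. Vayanos, D. Kuhn, and B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica*, 48, 2012.
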